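# The Complexity of Approximating a Quadratic Program with One Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a quadratic form over $\{x\in[0,1]^n:\sum_i x_i\le k\}$, with error measured as a fraction $\mu$ of the range of the objective. Without the linear constraint, $\mu=4/7$ is known to be attainable in polynomial time. We show that with it no constant $\mu<1$ is attainable unless P = NP, even for convex objectives. Unless NP has quasi-polynomial time algorithms, neither is $\mu=1-(\log n)^{-(1-\epsilon)}$, for any fixed $\epsilon\in(0,1)$. The NP-hardness theorem of Bellare and Rogaway thus extends to every nontrivial constant and to the fewest possible constraints.

The proof shows that it is NP-hard to tell a subspace which contains a nonzero vector with entries $0,\pm1$ from one which is nearly orthogonal to every such vector. This also rules out, unless P = NP, every constant factor for quadratic programming with a ratio objective.

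**Key words:** approximation, quadratic programming, cardinality constraint, probabilistically checkable proofs.

**Abbreviated title:** Quadratic Programming with One Constraint

## 1 Introduction

Nonconvex quadratic programs are hard to solve even roughly. Bellare and Rogaway [3], and independently Feige and Lovász [11], proved this by writing the value of a two prover game as the maximum of a quadratic form. Their programs have one linear constraint for each question the verifier may ask. The constraints do essential work, since they make each prover give one answer to each question.

Many programs met in practice have far simpler feasible regions. Often each variable lies in an interval, and a single budget ties the variables together. Is such a program any easier? There is reason to hope so, because the intervals alone admit a constant guarantee, and the budget alone admits an approximation scheme.

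We show that, unless P = NP, the two together admit no nontrivial constant guarantee. We state this first, and then give consequences for two discrete problems.

### 1.1 The Complexity of Quadratic Programming with One Constraint

ONE-CONSTRAINT QP asks for the maximum of a quadratic form $f$ over
$$\{x\in[0,1]^n:\ x_1+\cdots+x_n\le k\}.$$
Let $f^*$ and $f_*$ be the largest and smallest feasible values. As in [3], a $\mu$-approximation outputs a number within $\mu\cdot(f^*-f_*)$ of $f^*$. It need not produce a point. The case $\mu=1$ is trivial.

On the positive side, the unconstrained box has a polynomial time $4/7$-approximation, by work of Nesterov [16] and Ye [20]. When $k=1$ the region is a simplex, and every constant $\mu>0$ is attainable [7].

On the negative side, Theorem 1.3 of [3] makes some constant $\mu$ NP-hard when the number of constraints is unrestricted. Parallel repetition [18] extends this to every constant $\mu<1$. With one constraint, NP-hardness was known, to our knowledge, only for constants bounded away from 1. For example, [8] gives every $\mu<(\pi-2)/(\pi+2)$ on the box. We obtain all constants.

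**Theorem 1.1** *Fix $\mu\in(0,1)$. Unless* P = NP, ONE-CONSTRAINT QP *has no polynomial time $\mu$-approximation, even on instances with a convex objective.*

By the facts above, $\mu$ cannot be raised to 1 and the constraint cannot be removed. Under a stronger assumption we can let $\mu$ tend to 1.

**Theorem 1.2** *Fix $\epsilon\in(0,1)$ and let $\mu(n)=1-(\log n)^{-(1-\epsilon)}$. Unless* NP *has quasi-polynomial time algorithms,* ONE-CONSTRAINT QP *has no polynomial time $\mu$-approximation, even on instances with a convex objective.*

Both theorems hold with coefficients written in unary, and also when the constraint is an equation. The bound in Theorem 1.2 is weaker than the bound $1-2^{-\log^\delta n}$ that [3] obtains with many constraints. Proposition 5.2 identifies an obstacle to improving it for convex objectives.

The convex case has a geometric meaning: among given vectors in Euclidean space, choose at most $k$ whose sum is longest. Problems of this kind were known to be APX-hard [19]. Our proof shows that this one has no constant factor approximation unless P = NP.

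### 1.2 The Complexity of Two Discrete Relatives

Call a vector *ternary* if it is nonzero and its entries lie in $\{-1,0,1\}$. QP-RATIO asks for the maximum of $x^TQx/\|x\|_2^2$ over ternary $x$. Bhaskara, Charikar, Manokaran and Vijayaraghavan [4] introduced it for matrices with zero diagonal. They excluded all constant factors under conjectures, such as the hardness of random $k$-AND formulas. They also gave a factor $O(\log^2 n)$ for positive semidefinite $Q$. We replace the conjectures by P ≠ NP, and find the right power of the logarithm in the semidefinite case.

**Theorem 1.3** *Restrict* QP-RATIO *either to matrices with zero diagonal or to positive semidefinite matrices. In both cases, no constant factor is attainable in polynomial time unless* P = NP. *For fixed $\epsilon\in(0,1)$, the factor $(\log n)^{1-\epsilon}$ is not attainable unless* NP *has quasi-polynomial time algorithms. For positive semidefinite matrices, the factor $O(\log n)$ is attainable.*

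DENSEST SUBGRAPH asks for the largest number of edges spanned by exactly $k$ vertices of an unweighted graph.

**Theorem 1.4** *The hardness conclusions of Theorems 1.1 and 1.2 hold, under the same respective assumptions, for $\mu$-approximation of* DENSEST SUBGRAPH *on $n$ vertices.*

Here too the error is relative to the range. Theorem 1.4 gives no bound on the usual approximation ratio of this problem.

### 1.3 Background, Techniques and Related Work

In the usual ratio, DENSEST SUBGRAPH has no constant factor approximation under the small set expansion hypothesis [17]. Under the exponential time hypothesis it is hard within an almost polynomial factor [15]. Taking $f$ to be the adjacency form transfers these results to ONE-CONSTRAINT QP with an indefinite objective. Both hypotheses imply P ≠ NP and are not known to follow from it.

The difficulty with a single budget is that a dishonest solution may spend all of it on a few questions, giving many answers to each. We deal with this in two steps.

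First we build a subspace whose vectors are collections of real tables. For a satisfiable formula, some vector has a single 1, and otherwise zeros, in every table. For a formula far from satisfiable, every vector has almost all its mass in tables with no prominent entry (Lemma 3.4).

Then we encode each table at $J$ different densities (Lemma 3.5). A table with a single 1 has nonzero entries of the same magnitude in all $J$ encodings. A table with no prominent entry has $J$ different typical magnitudes. A ternary vector has only one magnitude, so it can match only about one of these, however it divides its budget.

Several ingredients have precedents.

- Signed tables with consistent marginals are the super-assignments of Dinur, Kindler, Raz and Safra [10].
- Restricting to a subspace of consistent tables comes from Guruswami, Raghavendra, Saket and Wu [12]. Its use by Briët, Regev and Saket [8] is the closest earlier reduction, and our densest encoding is a derandomized form of their test.
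- Hiding one active coordinate among many is the idea of Khot's smooth label cover [14].
- Håstad [13] mixes tests with widely separated biases, for a different purpose.

Recent work proves hardness for the sparsest vector in a real subspace [6] and for the ratio of $\ell_2$ to $\ell_1$ norms on a subspace [5]. Bounds on those quantities still allow a vector to have most of its mass on a small ternary piece, which is what we must exclude.

The only hardness result we use is the PCP theorem. All our reductions are deterministic.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the base 2 logarithm, and $0\log0=0$. Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$. We often use that $\|x\|_p^p\le\|x\|_1$ for $x\in[-1,1]^n$ and $p\ge1$, with equality for ternary $x$.

**Definition 2.1** ([3]) *Let $g^*$ and $g_*$ be the largest and smallest utilities of solutions to an instance with $n$ variables, or $n$ vertices. A $\mu$-approximation returns a number $\tilde g$ with $|\tilde g-g^*|\le\mu(n)(g^*-g_*)$.*

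This notion is preserved when $g$ and $\tilde g$ undergo the same increasing affine map. By contrast, an approximation *within a factor* $\alpha$ returns a number in $[g^*/\alpha,g^*]$.

These are our problems. Their integers are written in unary.

ONE-CONSTRAINT QP
*Instance:* A symmetric $n\times n$ integer matrix $Q$, and $k\in[n]$.
*Solutions:* The vectors $x\in[0,1]^n$ with $\sum_ix_i\le k$.
*Utility of Solutions:* $f(x)=x^TQx$.

QP-RATIO
*Instance:* A symmetric $n\times n$ integer matrix $Q$.
*Solutions:* The ternary vectors $x$.
*Utility of Solutions:* $x^TQx/\|x\|_1$.

DENSEST SUBGRAPH
*Instance:* A simple graph on $n$ vertices, and $k\in[n]$.
*Solutions:* The sets $S$ of exactly $k$ vertices.
*Utility of Solutions:* The number $e(S)$ of edges inside $S$.

**Theorem 2.2** (PCP theorem [1, 2]) *There are a constant $c\in(0,1)$ and a polynomial time map from instances of* SAT *to 3CNF formulas, with three distinct variables in each clause, having the following properties. Satisfiable instances map to satisfiable formulas. Unsatisfiable instances map to formulas in which every assignment falsifies at least a fraction $c$ of the clauses.*

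We call a formula of the second kind *far*. Throughout, $\varphi$ is an output of this map and $N\ge2$ is its number of clauses.

We pass from a gap to Definition 2.1 as in [3].

**Lemma 2.3** *Suppose all utilities are nonnegative, and let $F>0$. If $1-\mu>2\eta$, then a $\mu$-approximation distinguishes $g^*\ge F$ from $g^*\le\eta F$.*

**Proof:** Since $g_*\ge0$, we have $|\tilde g-g^*|\le\mu g^*$. Hence $\tilde g\ge(1-\mu)F>2\eta F$ in the first case, and $\tilde g\le2\eta F$ in the second. ■

## 3 The Complexity of Finding a Ternary Vector in a Subspace

All our hardness results follow from the next theorem.

**Theorem 3.1** *Given $\varphi$ and an integer $J\ge1$, one can compute in time $N^{O(J)}$ integers $n\ge k\ge J$ and the rational $n\times n$ matrix $\Pi$ of an orthogonal projection such that:*

1. *If $\varphi$ is satisfiable, then $\Pi y=y$ for some ternary $y$ with $\|y\|_1=k$.*
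2. *If $\varphi$ is far, then $\|\Pi x\|_2^2\le\dfrac{170}{J}\|x\|_1$ for all $x\in[-1,1]^n$.*

### 3.1 Consistent tables

Number the satisfying assignments of each clause $u\in[N]$ by *labels* $i\in[7]$. Let $V$ be the space of real arrays $b=(b_u(i))$ for which there are a real $\beta$, and a real $\beta_z$ for each variable $z$, such that
$$\sum_{i\in[7]}b_u(i)=\beta,\qquad\sum_{i\text{ sets }z\text{ to }1}b_u(i)=\beta_z$$
for every clause $u$ and every variable $z$ of $u$.

Given $b\in V$ and a threshold $\theta>0$, call $u$ *split* if $|b_u(i)|\ge\theta$ for at least two labels $i$.

**Lemma 3.2** *Let $\varphi$ be far. If some unsplit clause has an entry of absolute value at least $20\theta$, then at least $cN$ clauses are split.*

**Proof:** The other six entries of that clause have absolute value below $\theta$, so $|\beta|>14\theta$.

For each unsplit clause $u$, choose a label $i_u$ such that the other six entries have absolute value below $\theta$. Let $z$ be a variable of $u$. If $i_u$ sets $z$ to 0, then $|\beta_z|\le6\theta$. If $i_u$ sets $z$ to 1, then $|\beta-\beta_z|\le6\theta$, and so $|\beta_z|>8\theta$.

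Now set each variable $z$ to 1 exactly when $|\beta_z|>7\theta$. This assignment agrees with $i_u$ on every unsplit clause $u$, and therefore satisfies it. It falsifies at least $cN$ clauses, all of which must be split. ■

We next take the tensor power $V^{\otimes t}$. An element $a$ of it consists of a *table* $a_v\in\mathbb R^{[7]^t}$ for each $v\in[N]^t$. If we fix the clause and the label in all coordinates but one, the remaining array lies in $V$. This holds for product tensors, and hence for their linear combinations.

A *line in direction $s$* is a set of seven points of $[7]^t$ that differ only in coordinate $s$. For $S\subseteq[7]^t$, let $e_s(S)$ count the lines in direction $s$ that contain at least two points of $S$. We need a standard isoperimetric bound.

**Lemma 3.3** $\sum_{s=1}^te_s(S)\le|S|\log|S|$.

**Proof:** Assume $S\neq\emptyset$, let $X$ be uniform on $S$, and let $\mathsf H$ denote entropy. Summing over the lines $\ell$ in direction $s$,
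$$\mathsf H\big(X_s\mid (X_r)_{r\ne s}\big)=\sum_\ell\frac{|\ell\cap S|}{|S|}\log|\ell\cap S|\ \ge\ \frac{e_s(S)}{|S|}.$$
The left side is at most $\mathsf H(X_s\mid X_1,\dots,X_{s-1})$. These last entropies sum to $\log|S|$. ■

The next lemma plays the part of a parallel repetition theorem. It applies to signed tables, and it makes no assumption on how the mass of $a$ is divided among them.

**Lemma 3.4** *Let $L=1600/c$ and $\gamma=1/(8L^2)$. If $\varphi$ is far, then every $a\in V^{\otimes t}$ satisfies*
$$\sum_v\|a_v\|_\infty^2\ \le\ 4L\,2^{-\gamma t}\sum_v\|a_v\|_2^2 .$$

**Proof:** For $\theta>0$ put
$$S_v(\theta)=\{i\in[7]^t:|a_v(i)|\ge\theta\},\qquad h_v(\theta)=|S_v(\theta)|,\qquad e_{v,s}(\theta)=e_s(S_v(\theta)).$$

Fix $\theta$, $s$ and $v$. Write $v^u$ for $v$ with its $s$-th clause replaced by $u$. At most $7e_{v,s}(\theta)$ points of $S_v(20\theta)$ share their line in direction $s$ with another point of $S_v(\theta)$. Let $r$ be the number of remaining points of $S_v(20\theta)$. They lie on $r$ distinct lines in direction $s$.

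Let $\ell$ be one of these lines. The restrictions to $\ell$ of the tables $a_{v^u}$, for $u\in[N]$, form an element of $V$. In this element the clause $v_s$ is unsplit and has an entry of absolute value at least $20\theta$. By Lemma 3.2, $|\ell\cap S_{v^u}(\theta)|\ge2$ for at least $cN$ values of $u$.

For a given $u$, let $r_u$ count how many of the $r$ lines have this property. Then $\sum_ur_u\ge cNr$. Also $r_u$ is at most both $r$ and $e_{v^u,s}(\theta)$, so $r_u\le\sqrt{r\,e_{v^u,s}(\theta)}$. These two facts bound $\sqrt r$, and give
$$\sqrt{h_v(20\theta)}\ \le\ \sqrt{7e_{v,s}(\theta)}+\sqrt r\ \le\ \sqrt{7e_{v,s}(\theta)}+\frac1{cN}\sum_u\sqrt{e_{v^u,s}(\theta)} .$$

Sum this over $v$. Each tuple occurs $N$ times as $v^u$, and $\sqrt7+1/c\le4/c$, so
$$\sum_v\sqrt{h_v(20\theta)}\le\frac4c\sum_v\sqrt{e_{v,s}(\theta)}.$$
Now average over $s\in[t]$. By concavity of the square root and Lemma 3.3,
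$$\sum_v\sqrt{h_v(20\theta)}\ \le\ \frac4c\sum_v\sqrt{\frac{h_v(\theta)\log h_v(\theta)}{t}} .\tag{1}$$

Consider the finite quantity
$$\Psi=\sum_v\int_0^\infty2\theta\sqrt{h_v(\theta)}\,d\theta .$$
Multiply (1) by $2\theta$ and integrate. The left side becomes $\Psi/400$, and therefore
$$\Psi\ \le\ \sum_v\int_0^\infty2\theta\,L\sqrt{\frac{h_v(\theta)\log h_v(\theta)}{t}}\;d\theta.\tag{2}$$

Every integer $h$ with $0\le h\le7^t$ satisfies
$$L\sqrt{\frac{h\log h}t}\ \le\ \tfrac12\sqrt h+2L\,2^{-\gamma t}h .$$
Indeed, if $h\le2^{2\gamma t}$, the left side is at most $L\sqrt{2\gamma h}=\frac12\sqrt h$. Otherwise use $\log h\le3t$ and $\sqrt h\le2^{-\gamma t}h$.

Since $\int_0^\infty2\theta\,h_v(\theta)\,d\theta=\|a_v\|_2^2$, inequality (2) yields
$$\Psi\le\tfrac12\Psi+2L\,2^{-\gamma t}\sum_v\|a_v\|_2^2 .$$
Finally, $h_v(\theta)\ge1$ for $0<\theta\le\|a_v\|_\infty$, so $\Psi\ge\sum_v\|a_v\|_\infty^2$. The lemma follows. ■

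### 3.2 Encoding a table at many densities

**Lemma 3.5** *Let $t\ge J\ge1$ and $m=8^{4t}$. One can construct in time $2^{O(t)}$ a matrix $A$ with entries $0,\pm1$, with $M=m(2^J-1)$ rows and $7^t$ columns, such that:*

1. *Every column has exactly $Jm$ nonzero entries, and $\|Aa\|_2^2=Jm\|a\|_2^2$ for all $a$.*
2. *For all $a$ and all $x\in[-1,1]^M$,*
$$\langle x,Aa\rangle^2\ \le\ m\,\|x\|_1\left(169\|a\|_2^2+J2^J\|a\|_\infty^2\right).$$

**Proof:** Let $q=8^t$, and index the columns by distinct elements of the field $\mathbb F_q$. For $j\in[J]$ let $\delta_j=2^{1-j}$. Fix a map $\phi_j:\mathbb F_q\to\{-1,0,1\}$ that takes each of the values $1$ and $-1$ exactly $q2^{-j}$ times.

For each of the $m=q^4$ polynomials $P$ of degree at most 3 over $\mathbb F_q$, the block $A_j$ has $1/\delta_j$ copies of the row $(\phi_j(P(i)))_i$. The matrix $A$ is obtained by stacking $A_1,\dots,A_J$.

The block $A_j$ has $m/\delta_j$ rows. The entries of a uniformly random row are 4-wise independent and symmetric, and each is nonzero with probability $\delta_j$. So each column of $A_j$ has $m$ nonzero entries. Expanding the second and fourth moments gives
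$$\|A_ja\|_2^2=m\|a\|_2^2,\qquad\|A_ja\|_4^4\le m\left(\|a\|_\infty^2\|a\|_2^2+3\delta_j\|a\|_2^4\right).\tag{3}$$
This proves part 1.

For part 2, suppose first that $\|a\|_2^2\le2^J\|a\|_\infty^2$. Then
$$\langle x,Aa\rangle^2\le\|x\|_2^2\cdot Jm\|a\|_2^2\le m\|x\|_1\,J2^J\|a\|_\infty^2 ,$$
as required.

Otherwise, scale so that $\|a\|_2=1$. Then $\|a\|_\infty^2\le\delta_j$ for every $j$. By (3) and Cauchy–Schwarz,
$$\|A_ja\|_1\le m\delta_j^{-1/2},\qquad\|A_ja\|_4\le(4m\delta_j)^{1/4}.$$
We may assume $x\ne0$. Write $\|x\|_1=m\tau$, and let $x^{(j)}$ be the part of $x$ in block $j$. It satisfies $\|x^{(j)}\|_\infty\le1$ and $\|x^{(j)}\|_{4/3}\le(m\tau)^{3/4}$. Applying Hölder's inequality in these two ways,
$$|\langle x^{(j)},A_ja\rangle|\ \le\ m\sqrt\tau\,\min\left\{(\tau\delta_j)^{-1/2},\ \sqrt2\,(\tau\delta_j)^{1/4}\right\}.$$
Use the first bound when $\tau\delta_j\ge1$ and the second when $\tau\delta_j<1$. Since $\delta_j$ halves at each step, the minima sum to at most
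$$\frac1{1-2^{-1/2}}+\frac{\sqrt2}{1-2^{-1/4}}<13 .$$
Hence $\langle x,Aa\rangle^2\le169m^2\tau=169m\|x\|_1$. ■

### 3.3 The reduction

**Proof of Theorem 3.1:** Take $t=J\lceil\gamma^{-1}\log(16L)\rceil$. Then $J\le t=O(J)$, and
$$J2^J\cdot4L\,2^{-\gamma t}\le4^J\cdot4L\cdot(16L)^{-J}\le1.\tag{4}$$
With $A$, $m$ and $M$ from Lemma 3.5, put $n=N^tM$ and $k=N^tJm$. Then $J\le k\le n\le N^{O(J)}$. Let $\Pi$ be the orthogonal projection onto
$$U=\left\{(Aa_v)_{v\in[N]^t}\ :\ a\in V^{\otimes t}\right\}\subseteq\mathbb R^n .$$
Rational linear algebra computes a basis of $V$, then a basis of $U$, and then $\Pi$, all in time $N^{O(J)}$.

Suppose $\varphi$ has a satisfying assignment. Let $b_u$ be the indicator of the label it induces on clause $u$. Then $b\in V$, and every table of $b^{\otimes t}$ is a standard basis vector. The corresponding $y\in U$ is a concatenation of $N^t$ columns of $A$. So it is ternary and has exactly $k$ nonzero entries.

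Suppose $\varphi$ is far. Let $x=(x_v)_v\in[-1,1]^n$, and let $y=(Aa_v)_v$ be any vector of $U$. Apply Lemma 3.5 to each table, then Cauchy–Schwarz over $v$, and then Lemma 3.4 with (4). This gives
$$\begin{aligned}\langle x,y\rangle^2&\le m\|x\|_1\sum_v\left(169\|a_v\|_2^2+J2^J\|a_v\|_\infty^2\right)\\&\le170\,m\|x\|_1\sum_v\|a_v\|_2^2\ =\ \frac{170}J\,\|x\|_1\|y\|_2^2 .\end{aligned}$$
Taking $y=\Pi x$ proves part 2. ■

To obtain unary coefficients we round the projection.

**Corollary 3.6** *Let $n,k$ be as in Theorem 3.1, and put $\lambda=n^4/4$ and $\eta=800/J$. In time $N^{O(J)}$ one can compute a positive semidefinite $n\times n$ integer matrix $Q$, with $|Q_{ij}|\le n^5$ and $Q_{ii}\le9\lambda$, such that:*

1. *If $\varphi$ is satisfiable, then $y^TQy\ge\lambda k$ for some ternary $y$ with $\|y\|_1=k$.*
2. *If $\varphi$ is far, then $x^TQx\le\eta\lambda\|x\|_1$ for all $x\in[-1,1]^n$.*

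**Proof:** Round each entry of $n^2\Pi$ to a nearest integer, call the result $B$, and let $Q=B^TB$. The entries of $B$ have absolute value at most $n^2$, and $B-n^2\Pi$ has operator norm at most $n/2$. Thus $|Q_{ij}|\le n^5$ and $Q_{ii}\le(n^2+n/2)^2\le9\lambda$.

If $\varphi$ is satisfiable, then $\|By\|_2\ge(n^2-n/2)\sqrt k\ge\sqrt{\lambda k}$. If $\varphi$ is far, then since $n\ge J$,
$$\|Bx\|_2\le n^2\left(\sqrt{170/J}+\tfrac1{2n}\right)\sqrt{\|x\|_1}\le14\,n^2\sqrt{\|x\|_1/J}.$$
Squaring completes the proof. ■

## 4 The Complexity of Quadratic Programming with One Constraint

We now prove Theorems 1.1 and 1.2. Take $Q$ from Corollary 3.6, and form the following program in the $2n$ variables $x=(x^+,x^-)$:

$$\textit{maximize:}\quad f(x)=(x^+-x^-)^TQ\,(x^+-x^-)$$
$$\textit{subject to:}\quad\sum_{i=1}^n(x_i^++x_i^-)\le k,\qquad x\in[0,1]^{2n}.$$

The objective is a convex, nonnegative quadratic form. The instance has unary length polynomial in $n$. Put $F=\lambda k$.

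(1) If $\varphi$ is satisfiable, the positive and negative parts of $y$ form a 0/1 point with exactly $k$ ones. Its value is at least $F$.

(2) If $\varphi$ is far, every feasible point has $x^+-x^-\in[-1,1]^n$ and $\|x^+-x^-\|_1\le k$. Hence $f^*\le\eta F$.

Both statements remain true when the constraint is an equation. By Lemma 2.3, a $\mu$-approximation decides which case holds as soon as $1-\mu>1600/J$.

For constant $\mu<1$, a constant $J$ suffices, and the reduction takes polynomial time. This proves Theorem 1.1.

For Theorem 1.2, take $J=\lceil\log N\rceil^{\lceil1/\epsilon\rceil}$, so that $\log N\le J^\epsilon$. For every $n'$ bounded by a fixed polynomial in $n$, we have $\log n'=O(J\log N)$. Therefore
$$(\log n')^{1-\epsilon}=O\big(J^{1-\epsilon^2}\big)=o(J)\qquad\text{as }N\to\infty.\tag{5}$$
In particular, $1-\mu(2n)>1600/J$ once $N$ exceeds a constant. Smaller formulas are decided by exhaustive search. The reduction and the supposed approximation algorithm together take time $N^{O(J)}$, which is quasi-polynomial. This proves Theorem 1.2.

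## 5 The Complexity of Two Discrete Relatives

We prove Theorem 1.3 first. As an instance of QP-RATIO, the matrix $Q$ of Corollary 3.6 has value at least $\lambda$ if $\varphi$ is satisfiable, and at most $\eta\lambda$ if $\varphi$ is far.

To get a zero diagonal, take the $10\times10$ block matrix with every block equal to $Q$, and set its diagonal entries to zero. Call the result $Q'$. If $\varphi$ is satisfiable, ten copies of $y$ have utility at least $10\lambda-9\lambda=\lambda$. If $\varphi$ is far, let $x$ be ternary and let $z\in[-1,1]^n$ be the average of its ten blocks. The deleted entries were nonnegative, so
$$x^TQ'x\le100\,z^TQz\le100\,\eta\lambda\|z\|_1\le10\,\eta\lambda\|x\|_1 .$$

For both classes of matrices the gap is thus at least $J/8000$. The two choices of $J$ in Section 4, with (5), give the hardness claims. The algorithm rests on a standard thresholding argument.

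**Lemma 5.1** *Given a positive semidefinite $n\times n$ matrix $Q$ and a vector $y\ne0$, both rational, one can find in polynomial time a ternary $x$ with*
$$\frac{x^TQx}{\|x\|_1}\ \ge\ \frac1\Lambda\cdot\frac{y^TQy}{\|y\|_2^2},\qquad\text{where }\Lambda=1+\ln n.$$

**Proof:** Assume $y^TQy>0$, since otherwise any ternary $x$ will do. Let $w=Qy$, with coordinates ordered so that $|w_1|\ge\cdots\ge|w_n|$. Since $\sum_{r\le n}1/r\le\Lambda$, some $r$ has $rw_r^2\ge\|w\|_2^2/\Lambda$. Let $x$ consist of the signs of $w_1,\dots,w_r$, followed by zeros. By two uses of Cauchy–Schwarz,
$$\frac{x^TQx}{r}\ge\frac{\langle x,w\rangle^2}{r\,y^TQy}\ge\frac{\|w\|_2^2}{\Lambda\,y^TQy}\ge\frac{y^TQy}{\Lambda\|y\|_2^2}.\qquad■$$

The optimum of QP-RATIO is at most the top eigenvalue of $Q$. Applying the lemma to an approximate top eigenvector therefore gives the factor $O(\log n)$. This completes the proof of Theorem 1.3.

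We turn to Theorem 1.4. Write the objective of Section 4 as $f(x)=x^TRx$, where $R$ is a symmetric integer matrix of order $2n$. Its entries have absolute value at most $W=n^5$. Choose a prime $p$ with $2W<p\le4W$, and let $T=p^{10}$.

Our graph has vertex set $[2n]\times\mathbb F_p^{10}$. Distinct vertices $(i,a)$ and $(j,b)$ are adjacent when the inner product $a\cdot b$, read as an integer in $\{0,\dots,p-1\}$, is less than $R_{ij}+W$. We ask for sets of exactly $kT$ vertices.

Let $S$ be such a set. Put $S_i=\{a:(i,a)\in S\}$ and $x_i=|S_i|/T$. Then $x\in[0,1]^{2n}$ and $\sum_ix_i=k$.

For a nontrivial additive character $\chi$ of $\mathbb F_p$, the matrix $(\chi(a\cdot b))_{a,b}$ is $\sqrt T$ times a unitary matrix. The sum of its entries over $S_i\times S_j$ thus has absolute value at most $T^{3/2}$. By Fourier inversion, the number of pairs in $S_i\times S_j$ with any given inner product is within $T^{3/2}$ of $|S_i||S_j|/p$.

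Sum this over $i,j$ and the permitted inner products, and discard the at most $kT$ pairs of a vertex with itself. We get
$$\left|\,2e(S)-\frac{T^2}p\big(f(x)+Wk^2\big)\right|\ \le\ 4n^2pT^{3/2}+kT\ \le\ p^{18}+p^{11}\ \le\ \frac{T^2}p .$$
So $g(S)=2p\,e(S)/T^2-Wk^2+1$ satisfies
$$0\le f(x)\le g(S)\le f(x)+2.$$

If $\varphi$ is satisfiable, the 0/1 point of Section 4 comes from a set $S$, and so $g^*\ge F$. If $\varphi$ is far, then $g^*\le\eta F+2\le2\eta F$, because $\eta F=200n^4k/J\ge2$.

Since $g$ is an increasing affine function of $e$, a $\mu$-approximation for DENSEST SUBGRAPH gives one for $g$. By Lemma 2.3, it separates the two cases when $1-\mu>3200/J$. The graph has $n^{O(1)}$ vertices, so the choices of $J$ in Section 4, with (5), prove Theorem 1.4.

Can Theorem 1.2 be pushed beyond the logarithm, as far as the bound that [3] proves for many constraints? We leave this open. For convex objectives the question is tied to SPARSE PCA. In that problem one is given a positive semidefinite $Q$ and an integer $k$, and seeks $y\neq0$ with at most $k$ nonzero entries maximizing the Rayleigh quotient $y^TQy/\|y\|_2^2$.

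**Proposition 5.2** *If a polynomial time algorithm finds solutions to* SPARSE PCA *within a constant factor $\alpha$, then* ONE-CONSTRAINT QP *with a convex objective has a polynomial time $(1-\Omega(1/\log n))$-approximation.*

**Proof:** Start with $I=\emptyset$. While $|I|<k$, run the algorithm on the coordinates outside $I$. Apply Lemma 5.1 to the principal submatrix on the support of its output, and add the support of the resulting ternary vector to $I$. At the end, $k\le|I|<2k$.

Let $\beta$ be the maximum of $f$ over vectors in $[-1,1]^n$ supported on $I$. The positive and negative parts of such a vector become feasible when halved. Since $\sqrt f$ is a seminorm, $\beta\le16f^*$.

Let $\nu$ be the optimum of SPARSE PCA outside the final $I$, or 0 if no coordinate remains. Each ternary vector $z$ we found has $f(z)\ge\nu\|z\|_1/(\alpha\Lambda)$. Adding these vectors with independent random signs shows that $\beta\ge\nu k/(\alpha\Lambda)$.

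By convexity, $f^*$ is attained at a 0/1 point with at most $k$ ones. Splitting that point along $I$ gives $\sqrt{f^*}\le\sqrt\beta+\sqrt{\nu k}$, and so $f^*\le4\alpha\Lambda\beta$.

For a positive semidefinite form on a cube centered at the origin, the semidefinite relaxation is within a factor $\pi/2$ of the maximum [16]. We can therefore compute $\tilde\beta\in[\beta/2,\beta]$. The number $\tilde\beta/16$ lies between $f^*/(128\alpha\Lambda)$ and $f^*$. Since $f_*=0$, it is the required approximation. ■

Thus hardness for convex objectives with $1-\mu=o(1/\log n)$ would exclude every constant factor for SPARSE PCA under the same assumption. That conclusion is known under the small set expansion hypothesis [9]. We know of no proof of it from the assumption of Theorem 1.2.
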